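\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\negl}{O(N^{-\infty})}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\ran}{ran}

\title{Exact thinning and a free Airy law for polynomially many\\ real Wigner matrices with vanishing third moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The thinning rule describes the maximum of $r$ random $N\times N$ matrices in the spectral order: pool the $rN$ eigenvalues and keep the $N$ largest. It is known to be exact for invariant ensembles. We prove that it is exact, with probability at least $1-N^{-c}$, for independent real symmetric Wigner matrices whose entries have subexponential tails and vanishing third moment. Random sign matrices are included, and $r$ may range from $2$ to any fixed power of $N$. On the same event, every eigenvalue of $\beta^{-1}\log\sum_i e^{\beta H_i}$ is within $O(\beta^{-1}\log N)$ of its thinned counterpart. Under the same assumptions, and for $r\to\infty$, we find the spectral distribution of the maximum. It is an explicit free Airy law depending on $r/N$, which interpolates between the free Weibull law ($r\ll N$) and the free Gumbel law ($r\gg N$).
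\end{abstract}

\section{Introduction}

The largest of many independent numbers can have, after rescaling, only three types of limit law. To ask the same question about Hermitian matrices one needs an order in which maxima exist, such as the spectral order of Olson \cite{Olson}. The maximum, or \emph{extreme matrix}, $M=H_1\vee\dots\vee H_r$ is the matrix whose spectral subspace for each half-line $[x,\infty)$ is the sum of the corresponding subspaces of the $H_i$. By a theorem of Kato \cite{Kato} it is also the limit as $\beta\to\infty$ of
\[
M_\beta=\beta^{-1}\log\big(e^{\beta H_1}+\dots+e^{\beta H_r}\big).
\]
Ben Arous and Voiculescu \cite{BAV} showed that for free variables there are again three limit laws: free Gumbel, free Fr\'echet and free Weibull.

Grela and Nowak \cite{GN} approach extreme matrices at finite $N$ by \emph{thinning}: they discard the eigenvectors and retain the $N$ largest of all $rN$ eigenvalues. For invariant ensembles this gives exactly the spectrum of $M$, because independent Haar subspaces are in general position \cite{BGCD}. Grela and Nowak observe that the free description breaks down when $r$ reaches $N$. They propose a heuristic formula for that regime, and they leave open the problem of finding the free counterpart of the Airy and Tracy--Widom laws.

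Two questions follow. Is thinning valid when the eigenvectors do not decouple from the eigenvalues? And which law takes over when $r$ is comparable to $N$, or larger?

The first question is about the invertibility of an $N\times N$ matrix whose columns are eigenvectors. If the entries have a density, invertibility follows from absolute continuity, though with no useful bound. For discrete entries even that argument is lost. Eigenvector universality describes finitely many components \cite{BY,MY} or, for smooth entries, minors of size up to $N^{1/6-\varepsilon}$ \cite{BL26}. Results on a macroscopic number of eigenvectors, such as \cite{BG}, concern averages. Asymptotic freeness determines ranks only up to $o(N)$. None of these detects a single linear dependence, and such dependences do occur in a natural ensemble (Sec.~II\,D).

\subsection{Main results}

In this paper a \emph{Wigner matrix} is a real symmetric matrix $H_{ab}=N^{-1/2}h_{ab}$, where the $h_{ab}$, $a\le b$, are independent and their laws do not depend on $N$. The off-diagonal entries have a common law with
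\[
\E h=0,\qquad \E h^2=1,\qquad \E h^3=0 .
\]
The diagonal entries have a common law with mean zero and positive variance. Both laws satisfy $\Pp(|h|>t)\le C\exp(-t^{1/C})$ for some $C$. Examples are the Gaussian Orthogonal Ensemble (GOE) and the matrix of random signs.

Let $H_1,\dots,H_r$ be independent copies of $H$. Eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are always listed in decreasing order. Let $\xi_1\ge\dots\ge\xi_{rN}$ be the pooled eigenvalues of all the $H_i$, and let $u_1,\dots,u_{rN}$ be the corresponding unit eigenvectors.

Our first result is that thinning is exact and stable.

\begin{theorem}\label{thm1}
For every Wigner matrix as above there is $c>0$ with the following property. Let $C_0$ be fixed, $N$ large, and $2\le r\le N^{C_0}$. With probability at least $1-N^{-c}$:
\begin{itemize}
\item[(a)] the matrix with columns $u_1,\dots,u_N$ has least singular value at least $N^{-10}$;
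\item[(b)] $\lambda_j(M)=\xi_j$ for all $1\le j\le N$;
\item[(c)] $-20\beta^{-1}\log N\le\lambda_j(M_\beta)-\xi_j\le\beta^{-1}\log r$ for all $1\le j\le N$ and all $\beta>0$.
\end{itemize}
\end{theorem}

Our second result identifies the spectrum of $M$. Let
\begin{equation}\label{cN}
\cN(\sigma)=\int_\sigma^\infty\Big[\Ai'(x)^2-x\Ai(x)^2+\tfrac12\Ai(x)\Big(1-\int_x^\infty\Ai(y)\,dy\Big)\Big]dx
\end{equation}
be the mean number of points above $\sigma$ in the GOE Airy point process. Borrowing a name from \cite{GN}, we call
\begin{equation}\label{airy}
F_\tau(\sigma)=\max\{0,\,1-\tau\cN(\sigma)\},\qquad\tau>0,
\end{equation}
the \emph{free Airy law}.

\begin{theorem}\label{thm2}
For Wigner matrices as above, let $N\to\infty$ and $r\to\infty$ with $r\le N^{C_0}$. Then, in probability,
\[
\sup_{\sigma\in\mathbb R}\Big|\frac1N\#\{j:\lambda_j(M)<2+\sigma N^{-2/3}\}-F_{r/N}(\sigma)\Big|\longrightarrow0 .
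\]
\end{theorem}

This one formula contains the free Weibull law for $r\ll N$ and the free Gumbel law for $r\gg N$. For $r$ proportional to $N$ it corrects the truncated Tracy--Widom formula proposed in \cite{GN}. For fixed $r$ we show that the lower edge created by thinning has Gaussian fluctuations of order $\sqrt{\log N}/N$.

Two devices drive the proof. The first is a regularized inverse of a difference of projections that is operator monotone. It lets bounds pass back and forth between sharp spectral projections and smooth functions of $H$. The second is an approximate symmetry: rotating a Wigner matrix in one plane changes the relevant expectations by little more than $N^{-1/2}$, also in relative terms on rare events.

Several techniques come from earlier work. They are the self-consistent comparison \cite{KYaniso} and the smoothed counting functions \cite{KYvec} of Knowles and Yin, the cumulant expansion \cite{KKP}, the reduction of a square matrix to a small one by Tao and Vu \cite{TV}, and the comparison of tails with relative error by Erd\H os and Xu \cite{EX}.

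\section{Approaches to the extreme matrix}

We write $\negl$ for a quantity smaller than every power of $N$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $\negl$. The notation $X\prec Y$ means that $|X|\le N^\varepsilon Y$ w.o.p.\ for every $\varepsilon>0$, and $X\lesssim Y$ means $X\le CY$. All estimates are uniform in deterministic vectors, subspaces and indices, so union bounds over polynomially many of them are free. We put $n(x)=\#\{j:\lambda_j(H)\ge x\}$, and write $n_i(x)$ for the same count for $H_i$. The results we quote, (K1)--(K5), are collected in App.~\ref{known}.

\subsection{Spectral order, thinning and exponential sums}

Choose an orthonormal eigenbasis of each $H_i$ as a measurable function of $H_i$. Break ties among the pooled eigenvalues first by the index of the matrix, then by the index of the eigenvalue.

Parts (b) and (c) of Theorem~\ref{thm1} follow deterministically from part (a). For $x>\xi_N$, the spectral subspace of $M$ for $[x,\infty)$ is spanned by the independent vectors $u_j$ with $\xi_j\ge x$. For $x\le\xi_N$ it is all of $\mathbb R^N$. This is (b). Next,
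\[
\sum_i e^{\beta H_i}\ge e^{\beta\xi_j}\sum_{l\le j}u_lu_l^T,
\]
and the $j$-th eigenvalue of the last sum is at least $N^{-20}$. On the orthogonal complement of $u_1,\dots,u_{j-1}$, the quadratic form of $\sum_ie^{\beta H_i}$ is at most $re^{\beta\xi_j}$. The min-max principle gives (c).

\subsection{Three estimates for a single matrix}

Let $U^{(k)}$ be the span of the first $k$ eigenvectors of a Wigner matrix $H$. For subspaces $U,V$ put
\[
\sep(U,V)=\min\{\operatorname{dist}(x,V):x\in U,\ |x|=1\}.
\]
The first estimate applies when some dimensions are left over.

\begin{proposition}\label{room}
Let $\varepsilon>0$ and $k\le2N/5$, and let $V$ be deterministic with $\dim V\le N-k-N^\varepsilon$. Then $\sep(U^{(k)},V)\ge N^{-3}$ w.o.p.
\end{proposition}

The next two hold for every sufficiently small $c>0$. One treats complementary dimensions, and the other counts eigenvalues near the edge.

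\begin{proposition}\label{noroom}
Let $1\le k<N$, let $V$ be deterministic with $\dim V\le N-k$, and let $\mathcal A$ be the event $\sep(U^{(k)},V)<N^{-5}$. Then $\Pp(\mathcal A)\le N^{-c}$. If moreover $k\le N^c$ and $|x-2|\le N^{-2/3}\log N$, then
\begin{equation}\label{relative}
\Pp\big(\mathcal A,\ \lambda_1\ge x,\ \lambda_k-\lambda_{k+1}\ge N^{-2/3-c}\big)\le N^{-c}\,\Pp\big(\lambda_1\ge x-N^{-2/3}\big)+\negl .
\end{equation}
\end{proposition}

\begin{proposition}\label{count}
For $|\sigma|\le N^c$ we have $\E\, n(2+\sigma N^{-2/3})=(1+O(N^{-c}))\,\cN(\sigma)+\negl$.
\end{proposition}

They are derived in Apps.~\ref{filters}--\ref{countproof}. The relative bound \eqref{relative} is needed when $r\gg N$, because a matrix then contributes to $M$ only on a rare event.

The integrand of \eqref{cN} is positive, and the asymptotics of the Airy function give
\begin{equation}\label{asym}
\cN(\sigma)\sim\frac{2}{3\pi}|\sigma|^{3/2}\quad(\sigma\to-\infty),\qquad
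\cN(\sigma)\sim\frac{e^{-\frac23\sigma^{3/2}}}{4\sqrt\pi\,\sigma^{3/4}},\quad-\frac{\cN'(\sigma)}{\cN(\sigma)}\sim\sqrt\sigma\quad(\sigma\to\infty).
\end{equation}

\subsection{Thinning is exact}

We prove Theorem~\ref{thm1}(a). Fix $c<1/4$ for which Propositions~\ref{noroom} and~\ref{count} hold.

Let $k_i$ be the number of vectors among $u_1,\dots,u_N$ that come from $H_i$, and let $U_i$ be their span. By rigidity (K1), all $k_i$ are within $O_\prec(1)$ of the same number $N\int_{\xi_N}^\infty\rho_{sc}$, where $\rho_{sc}$ is the semicircle density. Since they add up to $N$,
\begin{equation}\label{ki}
|k_i-N/r|\prec1 .
\end{equation}
For any subcollection of the matrices, the vectors it contributes form an initial segment of its own ordered list of eigenvectors. Once the length of that segment is prescribed, its span is independent of the remaining matrices.

\paragraph{One matrix against all the others.}
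Put $p=\min(1,N/r)$. Call $i$ \emph{bad} if $k_i\ge1$ and $\sep(U_i,\sum_{j\ne i}U_j)<N^{-5}$. We claim that there is an event $\Omega$ with $\Pp(\Omega^c)\le N^{-1/2}$ such that
\begin{equation}\label{bad}
\Pp(\Omega,\ i\text{ is bad})\prec N^{-c/2}p\qquad\text{for each }i.
\end{equation}
If $k_i=k$, then $\sum_{j\ne i}U_j$ is the span of the first $N-k$ vectors in the list of the other matrices. For $r\le N$ we condition on those matrices, apply Proposition~\ref{noroom}, and sum over the values of $k$ allowed by \eqref{ki}. This gives \eqref{bad}.

For $r>N$ define $\sigma_r$ by $r\cN(\sigma_r)=N$. By \eqref{asym}, $-C\le\sigma_r\lesssim(\log N)^{2/3}$. Put
\[
x_\pm=2+(\sigma_r\pm N^{-c/2})N^{-2/3}.
\]
By Proposition~\ref{count}, the means of $\sum_in_i(x_-)$ and $\sum_in_i(x_+)$ lie above and below $N$ respectively, at distance $\gtrsim N^{1-c/2}$. Their variances are $\prec N$, because $n(x_\pm)\prec1$. By Chebyshev's inequality we may take $\Omega=\{x_-\le\xi_N<x_+\}$.

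Proposition~\ref{count} also shows that $H_i$ has an eigenvalue in $[x_-,x_+)$ with probability $\prec N^{-c/2}p$. Suppose that it has none, that $\Omega$ holds, and that $k_i=k\ge1$. Then $\lambda_k(H_i)\ge x_+$ and $\lambda_{k+1}(H_i)<x_-$, so \eqref{relative} applies with $x=x_+$. Its right side is $\prec N^{-c}\cN(\sigma_r-1)\prec N^{-c}p$. Summing over $k\prec1$ proves \eqref{bad}.

\paragraph{Setting a few matrices aside.}
Let $\mathcal L\subset\{1,\dots,r\}$ be a uniformly random set of size $s=\min(r,\lceil N^{c/4}/p\rceil)$, independent of the matrices. By \eqref{bad}, the probability that $\mathcal L$ contains a bad index is $\prec N^{-c/4}$.

Suppose that $s<r$, and put $S=\sum_{i\in\mathcal L}k_i$. Given the matrices, $S$ has mean $sN/r\ge N^{c/4}\max(1,N/r)$. Its variance is at most this mean times $\max_ik_i$. By \eqref{ki} and Chebyshev's inequality, $\Pp(S<N^{c/5})\prec N^{-c/4}$.

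For $i\notin\mathcal L$ let $V_i$ be the sum of the $U_j$ with $j\notin\mathcal L\cup\{i\}$. It is spanned by an initial segment of length $t=N-k_i-S$. Also $k_i\le2N/5$ w.o.p., since $r>N^{c/4}$. Condition on $\mathcal L$ and apply Proposition~\ref{room} to all triples $(i,k,t)$ with $k\le 2N/5$ and $t\le N-k-N^{c/5}$. It follows that, w.o.p.\ on the event $S\ge N^{c/5}$, we have $\sep(U_i,V_i)\ge N^{-3}$ for all $i\notin\mathcal L$ with $k_i\geq 1$.

\paragraph{The least singular value.}
All these properties hold together with probability at least $1-N^{-c/5}$. Let $y=\sum_ix_i$ with $x_i\in U_i$. At most $N$ terms are nonzero. For $i\in\mathcal L$ we have $|x_i|\le N^5|y|$. Hence $|\sum_{i\notin\mathcal L}x_i|\le2N^6|y|$, and so $|x_i|\le2N^9|y|$ for $i\notin\mathcal L$. Therefore $\sum_i|x_i|^2\le N^{20}|y|^2$. This proves Theorem~\ref{thm1}, with exponent $c/5$. \qed

\subsection{A chiral example}

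Delocalized eigenvectors do not by themselves make thinning exact. Let
\[
H_i=\begin{pmatrix}0&X_i\\X_i^T&0\end{pmatrix},\qquad i=1,2,
\]
with independent real Gaussian square matrices $X_i$. The $N$ largest pooled eigenvalues are the positive ones. The positive subspace of $H_i$ is the graph of the polar factor $O_i$ of $X_i$, which is Haar orthogonal. The two graphs intersect exactly when $O_1^TO_2$ has the eigenvalue $1$. One of the two signs of $\det O_1^TO_2$ forces this, and the other almost surely excludes it. So $\lambda_N(M)<0<\xi_N$ with probability $1/2$, for every even $N$.

\section{Connections between extreme laws}

\subsection{The free Airy law}

We prove Theorem~\ref{thm2}. On the event of Theorem~\ref{thm1}, the fraction of eigenvalues of $M$ below $x$ equals
\begin{equation}\label{cdf}
\max\Big\{0,\ 1-\frac1N\sum_{i=1}^rn_i(x)\Big\}.
\end{equation}
Fix $y\in(0,1]$, define $\sigma$ by $r\cN(\sigma)=yN$, and let $x=2+\sigma N^{-2/3}$. By \eqref{asym} and the assumptions on $r$, we have $\sigma\lesssim(\log N)^{2/3}$ and $x\to2$. Then $\E n(x)=(1+o(1))\cN(\sigma)$. For $\sigma\ge-N^c$ this is Proposition~\ref{count}, and for $\sigma<-N^c$ it follows from (K1) and \eqref{asym}.

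So $N^{-1}\sum_in_i(x)$ has mean $y+o(1)$. By (K1), $n(x)\le\E n(x)+N^{1/2}$ w.o.p., so its variance is $O(r^{-1}+N^{-1/2})$. Thus \eqref{cdf} tends in probability to $1-y=F_{r/N}(\sigma)$. Both functions in the theorem are monotone, so a finite grid of values of $y$ gives uniformity. \qed

For $r/N\to\tau$, the formula proposed in \cite{GN} is \eqref{airy} with $\cN$ replaced by $1-F_{\rm TW}$, where $F_{\rm TW}$ is the Tracy--Widom distribution. If $a_1>a_2>\dots$ are the Airy points, then
\[
\cN(\sigma)=\sum_{j\ge1}\Pp(a_j>\sigma),\qquad1-F_{\rm TW}(\sigma)=\Pp(a_1>\sigma).
\]
That formula therefore keeps only the first term. The two laws differ at every finite $\tau$, because a positive fraction of the matrices contribute several eigenvalues. They merge as $\tau\to\infty$. The same correction applies to the Gaussian Unitary Ensemble simulated in \cite{GN}. There thinning holds almost surely, and the last term of the integrand in \eqref{cN} is absent.

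\subsection{From free Weibull to free Gumbel}

Inserting \eqref{asym} into Theorem~\ref{thm2} gives the limiting spectral distributions below. As before, $r\le N^{C_0}$ and $r\cN(\sigma_r)=N$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
regime & rescaled matrix & limit law\\ \hline
$1\ll r\ll N$ & $(2r/3\pi)^{2/3}(M-2)$ & free Weibull, $1-(-y)^{3/2}$ on $[-1,0]$\\ \hline
$r/N\to\tau\in(0,\infty)$ & $N^{2/3}(M-2)$ & free Airy, $F_\tau(y)$\\ \hline
$r\gg N$ & $\sqrt{\sigma_r}\,\big(N^{2/3}(M-2)-\sigma_r\big)$ & free Gumbel, $1-e^{-y}$ on $[0,\infty)$\\ \hline
\end{tabular}
\end{center}

The laws $F_\tau$ form a semigroup under the free max-convolution of \cite{BAV}, since $\max\{0,F_\tau+F_{\tau'}-1\}=F_{\tau+\tau'}$. The exponential correspondence of \cite{BAV,GN} pairs $F_\tau$ with the classical law $\exp(-\tau\cN)$. This is the law of the largest point of a Poisson process whose intensity is $\tau$ times the Airy density.

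\subsection{The lower edge for fixed $r$}

Fix $r\ge2$ and define $x_r$ by $\int_{x_r}^2\rho_{sc}=1/r$. Then
\begin{equation}\label{clt}
\pi\rho_{sc}(x_r)\,N\sqrt{\frac r{\log N}}\;\big(\lambda_N(M)-x_r\big)
\end{equation}
converges in law to a standard Gaussian.

Indeed, Landon and Sosoe \cite[Theorem 1.1]{LS} show that $\pi\rho_{sc}(\gamma_j)N(\lambda_j-\gamma_j)/\sqrt{\log N}$ is asymptotically standard Gaussian along any sequence of bulk indices. Here $\gamma_j$ is the classical location of $\lambda_j$. Let $x$ be the value of $\lambda_N(M)$ at which \eqref{clt} equals $t$. Since $n(x)\ge j$ exactly when $\lambda_j\ge x$, the independent variables $\pi(n_i(x)-N/r)/\sqrt{\log N}$ tend to Gaussians with mean $-t/\sqrt r$ and variance $1$. By Theorem~\ref{thm1}(b), up to probability $o(1)$, we have $\lambda_N(M)<x$ exactly when their sum is negative. This proves the claim.

\section{Conclusions and outlook}

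For polynomially many real Wigner matrices with subexponential tails and vanishing third moment, the spectral maximum and thinning give the same eigenvalues with high probability, and the exponential sum approaches them at an explicit rate. As $r$ passes through $N$, the spectrum moves from one free extreme law to another along the free Airy family.

We have made no attempt to optimize the exponent $10$ in Theorem~\ref{thm1}. The third moment condition is used in the Taylor expansions of Apps.~\ref{transfer} and~\ref{fine}. We expect that it can be removed, but we have not proved this. Complex entries and superpolynomial $r$ are not treated. For exponentially large $r$ the spectrum of $M$ should be governed by large deviations, and hence depend on the law of the entries.

\appendix

\section{Known estimates}\label{known}

Some of the results below are stated in the literature for $H$ multiplied by a factor $1+O(1/N)$, which makes no difference here. Define $\gamma_j$ by $N\int_{\gamma_j}^2\rho_{sc}=j$. Put $R^w=(H-w)^{-1}$ and $\ell_w=|\operatorname{Im}w|$, and let $m_{sc}$ be the Stieltjes transform of $\rho_{sc}$.

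\begin{itemize}
\item[(K1)] \emph{Rigidity} \cite{EYY}. We have $|\lambda_j-\gamma_j|\prec N^{-2/3}\min(j,N+1-j)^{-1/3}$ and $\sup_x|n(x)-N\int_x^\infty\rho_{sc}|\prec1$.

\item[(K2)] \emph{Isotropic law} \cite{BEKYY}. For deterministic unit vectors $x,y$, for $|w|\le C$ and for $\ell_w\ge N^{-1+\varepsilon}$,
\[
|x^TR^wy-m_{sc}(w)\,x^Ty|\prec\sqrt{\frac{|\operatorname{Im}m_{sc}(w)|}{N\ell_w}}+\frac1{N\ell_w}.
\]

\item[(K3)] \emph{Gaps} \cite[Sec.~5]{BL22}. For each $\varepsilon>0$ there is $\alpha>0$ such that $\Pp(\lambda_k-\lambda_{k+1}\le N^{-2/3-\varepsilon}k^{-1/3})\le N^{-\alpha}$ for $k\le N/2$ and large $N$.

\item[(K4)] \emph{Gaussian matrices}. An $n\times(n-l)$ standard Gaussian matrix has norm $\lesssim\sqrt n$ and least singular value $\gtrsim l/\sqrt n$, outside an event of probability $Ce^{-l/C}$ \cite{RV}. For an $m\times m$ one, the least singular value is below $t$ with probability $\lesssim t\sqrt m$ \cite{Edelman}.

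\item[(K5)] \emph{GOE density}. There is $c_0>0$ such that, for the GOE, $\E n(2+\sigma N^{-2/3})=(1+O(N^{-c_0}))\cN(\sigma)$ when $|\sigma|\le N^{c_0}$. This is the Hermite function formula for the density \cite{Mehta}, combined with the uniform Airy asymptotics of Hermite functions \cite{Olver}.
\end{itemize}

We also use concentration of Gaussian quadratic forms in the following form. Let $O$ be Haar orthogonal of size $n\ge N^\varepsilon$, let $B$ be complex symmetric, and let $u,v$ be real. Then
\begin{equation}\label{haar}
u^TOBO^Tv=\frac{\Tr B}n\,u^Tv+O_\prec\Big(\frac{\|B\|_{\rm HS}}n\,|u||v|\Big).
\end{equation}
For $u=v$, write $O^Tu/|u|$ as a normalized Gaussian vector. The general case follows by polarization.

\section{Filters and a monotone inverse}\label{filters}

\paragraph{Scales.}
Let $\mu=\lfloor N^\nu\rfloor$, where $\nu>0$ is sufficiently small. In powers $\mu^C$, the constant $C$ never depends on $\nu$. For $1\le k\le N/2$ put
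\[
K=\max(k,4\mu),\qquad\rho=(K/N)^{1/3},\qquad\kappa=\rho^2,\qquad\delta=\frac1{N\rho}=\frac\kappa K .
\]
For $k>4\mu$, the numbers $\rho,\kappa,\delta$ are the orders of the density, the distance to the edge and the level spacing at $\gamma_k$. In all cases $0\le2-\gamma_k\le4\kappa$, and $\lambda_1\le2+\kappa$ w.o.p. We use a coarse width $\ell_0=\mu^{1/2}\delta$ and a fine width $\ell_1=\mu^{-2}\delta$.

On the domain $\mathcal D=\{w:|w-2|\le8\kappa,\ \ell_w\ge\ell_0/2\}$ we have $|\operatorname{Im}m_{sc}|\lesssim\rho$. For deterministic unit $x,y$, the estimates (K1) and (K2) then give
\begin{equation}\label{Rbounds}
|x^TR^wy|\prec1,\qquad\ell_w|R^wx|^2=|\operatorname{Im}x^TR^wx|\prec\rho,\qquad\Tr|R^w|\prec N .
\end{equation}

\paragraph{Filters.}
For $E\in[2-5\kappa,2+\kappa/2]$ and $\ell\in\{\ell_0,\ell_1\}$ define
\[
f_{E,\ell}(x)=\Big[1+\Big(\frac{x-2-\kappa}L\Big)^{2q}\Big]^{-1},\qquad L=2+\kappa-E,\quad q=\lceil L/\ell\rceil .
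\]
This function takes values in $(0,1]$. For $x\le2+\kappa$ with $|x-E|\ge\mu^{1/10}\ell$, it equals $\mathbf 1_{x>E}+\negl$. Its poles are $w=2+\kappa+Le^{i\pi(2j-1)/2q}$. They satisfy $\ell_w\ge\ell/2$ and $|w-2|\le7\kappa$, and their residues $t_w$ have modulus $L/2q$. Hence
\begin{equation}\label{poles}
f_{E,\ell}(H)=\sum_wt_wR^w,\qquad\sum_w|t_w|\lesssim\kappa,\qquad\sum_w\frac{|t_w|}{\ell_w}\lesssim\log N .
\end{equation}
We write $f_E=f_{E,\ell_1}$ for the fine filters. The two coarse filters $f_\pm$ are those with $E=\gamma_k\mp\mu^{2/3}\delta$ and $\ell=\ell_0$.

Let $P_j$ be the projection onto $U^{(j)}$, and put $k_\pm=k\pm\lfloor\mu^{3/4}\rfloor$. For $k>4\mu$, rigidity gives, w.o.p.\ and up to errors $\negl$,
\begin{equation}\label{sandwich}
P_{k_-}\le f_-(H)\le T\le f_+(H)\le P_{k_+}.
\end{equation}
Here $T$ is either $P_k$ or any $f_E(H)$ with $|E-\gamma_k|\le2\mu^{1/2}\delta$.

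\paragraph{The inverse.}
Let $Q$ be a deterministic orthogonal projection and $Q^\perp=1-Q$. We need three cases.
\begin{center}
\begin{tabular}{c|c|c|c|c}
case & range of $k$ & rank of $Q$ & $\eta_0$ & $\eta_1$\\ \hline
$(+)$ & $4\mu<k\le N/2$ & $k-\mu$ & $N^{-10}$ & $\rho\mu/K$\\
$(-)$ & $4\mu<k\le2N/5$ & $k+\mu$ & $\kappa\mu/K$ & $N^{-10}$\\
$(0)$ & $k\le4\mu$ & $0$ & $N^{-10}$ & $\rho\mu/K$
\end{tabular}
\end{center}
Both $\rho\mu/K$ and $\kappa\mu/K$ lie in $[1/N,1/4]$. Put $d=1-\eta_0-\eta_1$. For a real symmetric matrix $0\le T\le1$ define
\[
G(T)=(\eta_0+dT-Q^\perp)^{-1}.
\]
The matrix being inverted is quasi-definite in the sense of \cite{Vanderbei}. Indeed, with $T'=\eta_0+dT$, $x_1=Qx$ and $x_2=Q^\perp x$,
\[
(x_1-x_2)^T(T'-Q^\perp)x=x_1^TT'x_1+x_2^T(1-T')x_2\ge N^{-10}|x|^2 .
\]
So $\|G(T)\|\le N^{10}$ on the whole convex set $0\le T\le1$. Differentiating along a segment gives
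\begin{equation}\label{monotone}
T_1\le T_2+\negl\quad\Longrightarrow\quad G(T_2)\le G(T_1)+\negl .
\end{equation}

For a projection $P$, the matrix $G(P)$ is explicit in the two-subspace decomposition \cite{Halmos}. It equals $-1/\eta_1$ on $\ran P\cap\ran Q^\perp$ and $1/\eta_0$ on $\ran P^\perp\cap\ran Q$. It equals $1/(1-\eta_1)$ on $\ran P\cap\ran Q$ and $-1/(1-\eta_0)$ on $\ran P^\perp\cap\ran Q^\perp$. The rest of the space splits into orthogonal planes, one for each singular value $s\in(0,1)$ of $QP$. Such a plane has an orthonormal basis $x\in\ran P$, $y\in\ran P^\perp$ with $|Qx|=s$, and in this basis
\begin{equation}\label{block}
G(P)=\frac1{\eta_0\eta_1+ds^2}\begin{pmatrix}s^2-\eta_0&s\sqrt{1-s^2}\\ s\sqrt{1-s^2}&\eta_1-s^2\end{pmatrix}.
\end{equation}

\paragraph{A family closed under differentiation.}
Fix a filter $f$ and a set $\mathcal W$ of polynomially many nonreal points that contains its poles. The \emph{family} of $f$ consists of the matrices
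\[
R^w,\qquad X^{ww'}=\sqrt{\ell_w\ell_{w'}}\;R^w\,G(f(H))\,R^{w'},\qquad w,w'\in\mathcal W .
\]
Their derivatives in $H$ in a symmetric direction $\Delta$ are, respectively,
\begin{equation}\label{closed}
-R^w\Delta R^w,\qquad-R^w\Delta X^{ww'}-X^{ww'}\Delta R^{w'}+d\sum_z\frac{t_z}{\ell_z}X^{wz}\Delta X^{zw'} .
\end{equation}
So a $j$-th derivative of a member is a combination of products $A_0\Delta_1A_1\cdots\Delta_jA_j$, where the $A_i$ are members. By \eqref{poles}, the coefficients are deterministic and their moduli add up to $O(\log^jN)$.

From now on $\mathcal S$ is any deterministic set of polynomially many real unit vectors that contains the standard basis $e_1,\dots,e_N$.

\begin{lemma}\label{coarse}
In cases $(\pm)$, let $f$ be $f_+$ or $f_-$, and let $\mathcal W\subset\mathcal D$. For every member $A$ of the family and all $x,y\in\mathcal S$,
\[
|x^TAy|\prec1,\qquad|Ay|\prec N^{1/2}\mu^{-1/8}.
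\]
\end{lemma}

\section{Derivation of Lemma \ref{coarse} for the GOE}

For $A=R^w$ the claim follows from \eqref{Rbounds}. For $X^{ww'}$ we first dominate $G(P)$, where $P=P_{k'}$ and $k'\in\{k_-,k_+\}$.

The range of $P$ is distributed as the range of an $N\times k'$ Gaussian matrix $\Gamma$. The nonzero singular values $s_1\le s_2\le\dots$ of $QP$ are then those of $Q\Gamma(\Gamma^T\Gamma)^{-1/2}$. Here $Q\Gamma$ is in effect a Gaussian matrix whose two dimensions are of order $k$ and differ by a number between $\mu/2$ and $2\mu$. Reduce its smaller dimension by $j-1$, and use interlacing and (K4). This gives, w.o.p.,
\[
\frac{\mu+j}{\sqrt{kN}}\lesssim s_j\lesssim\sqrt{k/N}=\sqrt{\rho\kappa}.
\]
Put $\omega_j=k/(\mu+j)$. Since $\eta_0\le\kappa\mu/k$ and $\eta_1\le\rho\mu/k$, we obtain
\[
\frac1{s_j}\lesssim\frac{\omega_j}{\sqrt{\rho\kappa}},\qquad\frac{\eta_0}{s_j^2}\lesssim\frac{\omega_j}\rho,\qquad\frac{\eta_1}{s_j^2}\lesssim\frac{\omega_j}\kappa .
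\]
In case $(+)$, almost surely $\ran P^\perp\cap\ran Q=0$. The space $\ran P\cap\ran Q^\perp$ has dimension at most $2\mu$, and $|G(P)|=k/(\mu\rho)$ on it. In case $(-)$ the two spaces exchange roles, and the value is $k/(\mu\kappa)$. By \eqref{block},
\[
\pm G(P)\lesssim\cK_P:=1+\frac1\rho\sum_\alpha\omega_\alpha x_\alpha x_\alpha^T+\frac1\kappa\sum_\alpha\omega_\alpha y_\alpha y_\alpha^T .
\]
Here $x_\alpha\in\ran P$ and $y_\alpha\in\ran P^\perp$ are orthonormal. They include a basis of the nontrivial intersection above, taken with weight $k/\mu$. In each sum $\omega_\alpha\le k/\mu$ and $\sum_\alpha\omega_\alpha\prec k$.

The law of $P$ is invariant under independent Haar rotations of $\ran Q$ and $\ran Q^\perp$. We may therefore take the system $(P,x_\alpha,y_\alpha)$ to be invariant too. As $|Qx_\alpha|\lesssim\sqrt{k/N}$, for $x\in\mathcal S$ we get
\[
|x_\alpha^Tx|^2\prec\frac1N,\qquad|y_\alpha^Tx|^2\prec\frac1k,\qquad|Px|^2\prec\frac kN .
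\]
Let $g=\sqrt{\ell_w}R^w$. By \eqref{Rbounds} and $\|g\|^2\le1/\ell_w\lesssim N\rho\mu^{-1/2}$,
\[
\Tr|g|\prec N\sqrt\kappa,\qquad\Tr|g|^2\prec N\rho,\qquad\Tr|g|^4\prec(N\rho)^2\mu^{-1/2}.
\]
Given the eigenvalues and the system $(P,x_\alpha,y_\alpha)$, the eigenbases of $H$ in $\ran P$ and in $\ran P^\perp$ are independent and Haar distributed. We apply \eqref{haar} in each block. In $\ran P$ we bound the normalized trace by Cauchy--Schwarz. The result is
\begin{align*}
|x_\alpha^Tgx|^2&\prec\frac{N\rho}k\cdot\frac1N+\frac{N\rho}{k^2}\cdot\frac kN\lesssim\frac\rho k,&
\big|x_\alpha^T|g|^2x_{\alpha'}\big|&\prec\frac{N\rho}k\big(\mathbf 1_{\alpha=\alpha'}+\mu^{-1/4}\big),\\
|y_\alpha^Tgx|^2&\prec\frac\kappa k+\frac\rho N\lesssim\frac\kappa k,&
\big|y_\alpha^T|g|^2y_{\alpha'}\big|&\prec\rho\big(\mathbf 1_{\alpha=\alpha'}+\mu^{-1/4}\big).
\end{align*}
The left column, together with $|gx|^2\prec\rho$, gives $|\cK_P^{1/2}gx|\prec1$.

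The right column bounds the Gram matrices of the vectors $\sqrt{\omega_\alpha/\rho}\,gx_\alpha$ and of the vectors $\sqrt{\omega_\alpha/\kappa}\,gy_\alpha$. In each of them the diagonal part has norm $\prec N/\mu$, and the rest has Hilbert--Schmidt norm $\prec N\mu^{-1/4}$. Hence $\|\cK_P^{1/2}g\|^2\prec N\mu^{-1/4}$.

Finally, \eqref{sandwich} and \eqref{monotone} give $\pm G(f(H))\lesssim\cK:=\cK_{P_{k_-}}+\cK_{P_{k_+}}$. Thus $G(f(H))=\cK^{1/2}B\,\cK^{1/2}$ with $\|B\|\lesssim1$. Both bounds on $X^{ww'}$ follow. \qed

\section{Derivation of Lemma \ref{coarse} in general}\label{transfer}

Call \emph{observables} the scalars $O=x^TAy$ and the vectors $O=\mu^{1/8}N^{-1/2}Ay$. There are polynomially many of them. Fix $\varepsilon>0$ small compared with $\nu$, and a large even integer $p$. Put
\[
\Lambda=N^\varepsilon,\qquad\Phi=\sum_O(1+|O|^p),\qquad\Psi=\zeta(\Phi/\Lambda^p).
\]
Here $\zeta$ is smooth and nondecreasing, equal to the identity on $[0,1]$, and constant on $[2,\infty)$. Below, $C$ does not depend on $p$ or $\varepsilon$. Constants that do, and powers of $\log N$, are absorbed into $\Lambda^C$.

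Suppose that $\Phi\le3\Lambda^p$, so that every $|O|\le2\Lambda$. Let $\partial_{ab}$ be the derivative in $H_{ab}=H_{ba}$. In each product arising from \eqref{closed}, keep the rightmost factor and bound the others. For $1\le j\le4$ this gives
\[
|\partial_{ab}^jO|\le\Lambda^C\theta_O(a,b),
\]
where $\theta_O(a,b)$ is a deterministic convex combination, over members $A'$, of $|(A'y)_a|+|(A'y)_b|$. By Cauchy--Schwarz and the bound on the vector observables,
\begin{equation}\label{gain}
\frac1{N^2}\sum_{a,b}\theta_O(a,b)+\frac1N\sum_a\theta_O(a,a)\lesssim\Lambda\mu^{-1/8}.
\end{equation}

Now let $H_{ab}$ run over $[-\Lambda N^{-1/2},\Lambda N^{-1/2}]$, with the other entries fixed. As long as $\Phi\le3\Lambda^p$, each $O$ and each $\log(1+|O|^p)$ changes by at most $\Lambda^CN^{-1/2}$. By continuity there are two possibilities. Either $\Phi\ge2\Lambda^p$ on the whole interval, and $\Psi$ is constant there. Or $\Phi\le3\Lambda^p$ on the whole interval, and then for $1\le j\le4$
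\begin{equation}\label{dPsi}
\sup|\partial_{ab}^j\Psi|\le\Lambda^{C-p}\sum_O(1+|O|^p)\big(\theta_O(a,b)+N^{-1/2}\big).
\end{equation}
The supremum is over the interval, and the right side may be evaluated at any point of it. In this second case we also have $\Phi/\Lambda^p\le3\Psi$.

Let $H^t$ take each entry on or above the diagonal, independently, from $H$ with probability $t$ and from the GOE otherwise. Then $\frac d{dt}\E\Psi(H^t)$ is the sum over $a\le b$ of the change in $\E\Psi$ caused by exchanging the two laws of the entry $(a,b)$. Expand in that entry about $0$. Off the diagonal three moments agree, so the change is $\lesssim N^{-2}\E\sup|\partial_{ab}^4\Psi|$. On the diagonal it is $\lesssim N^{-1}\E\sup|\partial_{aa}^2\Psi|$. Entries outside the interval contribute $\negl$.

Evaluate the right side of \eqref{dPsi} at $H^t$ for every $(a,b)$, and sum using \eqref{gain}. For small $\varepsilon$ this gives
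\[
\Big|\frac d{dt}\E\Psi(H^t)\Big|\le\Lambda^C\mu^{-1/8}\,\E\Psi(H^t)+\negl\le\E\Psi(H^t)+\negl .
\]
For the GOE, every $|O|\le\Lambda^{1/2}$ w.o.p. Given $D$, we therefore have $\E\Psi(H^0)\le N^{-D}$ if $p$ is large enough. Gr\"onwall's inequality yields $\Pp(\max_O|O|\ge\Lambda)\le\E\Psi(H^1)\lesssim N^{-D}$. \qed

\section{The fine scale and derivation of Proposition \ref{room}}\label{fine}

\paragraph{Sharp projections.}
In cases $(\pm)$, let $T$ be as in \eqref{sandwich}. By \eqref{monotone}, the quadratic form of $G(T)$ lies between those of $G(f_+(H))$ and $G(f_-(H))$, up to $\negl$. Apply this to sums and differences of the real and imaginary parts of the vectors $\sqrt{\ell_w}R^wx$. Lemma~\ref{coarse} and polarization give
\begin{equation}\label{GT}
\sqrt{\ell_w\ell_{w'}}\;\big|x^TR^wG(T)R^{w'}y\big|\prec1,\qquad w,w'\in\mathcal D,\quad x,y\in\mathcal S .
\end{equation}
In case $(0)$ the same bound holds for all $0\le T\le1$, by \eqref{Rbounds} and $\|G(T)\|\le1/\eta_1=4/\rho$.

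Take $w=w'=2+i\kappa$ in \eqref{GT}. Since $\|H-w\|\lesssim1$ w.o.p., we get $\|G(P_k)\|\prec N/\kappa$. Hence $\|G(P_k)\|\le N^2$ w.o.p. Now compare with \eqref{block}, recalling that one of $\eta_0,\eta_1$ is $N^{-10}$ and the other is at least $1/N$. We conclude that w.o.p.
\begin{equation}\label{general}
\begin{gathered}
QP_k\text{ has no singular value in }(0,N^{-3}),\\
\ran P_k^\perp\cap\ran Q=0\ \text{ in cases }(+),(0),\qquad\ran P_k\cap\ran Q^\perp=0\ \text{ in case }(-).
\end{gathered}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{room}]
Take $\nu<\varepsilon$. Replace $k$ by $\max(k,5\mu)$, and then enlarge $V$ to dimension $N-k-\mu$. Both steps can only decrease $\sep$. Apply \eqref{general} in case $(-)$, with $Q$ the projection onto $V^\perp$.
\end{proof}

\paragraph{Derivatives of fine filters.}
Let $D_{uv}$ be the derivative in $H$ in the direction $uv^T+vu^T$, and write $D_{ab}=D_{e_ae_b}$. The \emph{$(a,b)$-segment} of $H$ is the set of matrices obtained by resetting $H_{ab}=H_{ba}$ to a value of modulus at most $\mu N^{-1/2}$. It contains $H$ w.o.p.

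\begin{lemma}\label{finelemma}
Consider case $(0)$ with any fine filter $f_E$, or case $(+)$ with $|E-\gamma_k|\le2\mu^{1/2}\delta$. Let $\mathcal W$ be the set of poles of $f_E$. Let $\mathbf D$ be a product of one to four derivatives $D_{uv}$ with $u,v\in\mathcal S$. Then w.o.p., on every segment of $H$, for all members $A$ of the family and all $x,y\in\mathcal S$,
\[
|\mathbf D\,x^TAy|\le\mu^C,\qquad|\mathbf D\Tr f_E(H)|\le\rho\mu^C .
\]
\end{lemma}

\begin{proof}
Poles with $\ell_w\ge\ell_0$ lie in $\mathcal D$. Move any other pole $w$ vertically to the point $\tilde w\in\mathcal D$ in the same half-plane with $\ell_{\tilde w}=\ell_0$. Then
\[
R^wy=R^{\tilde w}\big(y+(w-\tilde w)R^wy\big),\qquad|R^wy|\le(1+2\ell_0/\ell_1)|R^{\tilde w}y|\prec\mu^3\sqrt{\rho/\ell_0}.
\]
So the vector $(w-\tilde w)R^wy$ has $\ell^1$ norm $\prec\mu^3\sqrt{N\rho\ell_0}\le\mu^4$. Expand it in the standard basis and use \eqref{Rbounds} and \eqref{GT}. At the matrix $H$ this gives $|x^TAy|\prec\mu^8$ and $\ell_w|R^wy|^2\prec\rho\mu^6$.

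By \eqref{closed} and continuity, these bounds persist along segments, since $\mu^CN^{-1/2}\ll1$. The first claim then follows from \eqref{closed}. For the second, every term of $\mathbf D\Tr R^w$ is a product of entries of $R^w$ and of one factor $x^T(R^w)^2y$. That factor is at most $\rho\mu^C/\ell_w$. Now sum using \eqref{poles}.
\end{proof}

\paragraph{Integration by parts.}
Let $\Phi(H)$ and its derivatives be bounded by powers of $N$, as is true for all functions used below. Let $\mathcal B$ be an event. Suppose that w.o.p.\ $|D_{ab}^j\Phi|\le\Lambda\mathbf 1_{\mathcal B}(H)$ on the $(a,b)$-segment of $H$, for $j=1,2,3$. Expand $\Phi$ to second order and $D_{ab}\Phi$ to first order about $H_{ab}=0$. Because the first and third moments vanish, for $a\ne b$
\begin{equation}\label{ibp}
\E\,H_{ab}\Phi=\frac1N\,\E\,D_{ab}\Phi+O\big(N^{-2}\mu^4\Lambda\,\Pp(\mathcal B)\big)+\negl .
\end{equation}
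For $a=b$ the formula holds with $N^{-1}$ in place of $N^{-2}$ in the error term, because both expectation terms are then that small.

\section{Derivation of Proposition \ref{noroom}}

Enlarge $V$ to dimension $N-k$. For complementary dimensions $\sep(U,V)=\sep(U^\perp,V^\perp)$. Passing to $-H$ if necessary, we may therefore assume $k\le N/2$.

\paragraph{Reduction to a small matrix.}
We use case $(+)$ with $m=\mu$ if $k>4\mu$, and case $(0)$ with $m=k$ otherwise. Choose an orthonormal basis of $V^\perp$. Let the $N\times m$ matrix $W$ consist of its first $m$ vectors, and let $Q$ project onto the span of the others. Thus $W$ is an orthonormal $m$-frame in $\ran Q^\perp$.

Put $P=P_k$, and let $\Pi$ be the projection onto $Z=\ran P\cap\ran Q^\perp$. By \eqref{general} and \eqref{block}, w.o.p.\ $\dim Z=m$ and
\begin{equation}\label{Pi}
\Pi=\eta_1\big(P-(1-\eta_1)PG(P)P\big)+O(N^{-3}).
\end{equation}
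On the event $\mathcal A$ there is a unit vector $y\in\ran P$ with $|Qy|^2+|W^Ty|^2<N^{-10}$. By \eqref{general}, $|y-\Pi y|\le N^{-2}$, and so $|W^T\Pi y|\le2N^{-2}$. Since $\dim Z=m$, we have shown that w.o.p.
\begin{equation}\label{small}
\mathcal A\quad\Longrightarrow\quad\lambda_{\min}(NW^T\Pi W)\le N^{-2}.
\end{equation}

\paragraph{A smooth substitute.}
Put $h=\delta/\mu$. Let $E$ run over the multiples of $h$ with $|E-\gamma_k|\le\mu^{1/2}\delta$. Let $\vartheta$ be smooth with values in $[0,1]$, equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Define
\[
g_E=\vartheta\big(\Tr f_{E-h}(H)-k\big)\,\vartheta\big(k-\Tr f_{E+h}(H)\big),\qquad\chi_E=g_E\prod_{E'<E}(1-g_{E'}).
\]
Then $\sum_E\chi_E=1-\prod_E(1-g_E)\le1$. The following hold w.o.p.
\begin{itemize}
\item If $g_E>0$, then $\lambda_{k+1}\le E-h/2$ and $\lambda_k\ge E+h/2$. Hence $f_E(H)=P+\negl$.
\item If $\lambda_k-\lambda_{k+1}\ge6h$, then by (K1) some grid point lies in this gap at distance at least $2h$ from both ends. There $g_E=1$, so $\sum_E\chi_E=1$.
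\end{itemize}
With $T=f_E(H)$, put
\[
Y_E(H,W)=N\eta_1\,W^T\big(T-(1-\eta_1)TG(T)T\big)W .
\]
By \eqref{Pi}, w.o.p.\ $Y_E=NW^T\Pi W+O(N^{-2})$ whenever $\chi_E>0$. We have $N\eta_1=\mu/\kappa$. By \eqref{poles} and Cauchy--Schwarz, $(\sum_w|t_w|\ell_w^{-1/2})^2\lesssim\kappa\log N$. So each entry of $Y_E$ is a combination of entries of members of the family of $f_E$, with coefficients of total modulus $O(\mu\log N)$.

Let $\varphi$ be a function on symmetric $m\times m$ matrices with values in $[0,1]$, equal to $1$ when $\lambda_{\min}\le\mu^{-2}$ and to $0$ when $\lambda_{\min}\ge2\mu^{-2}$. By mollifying a Lipschitz function of $\lambda_{\min}$, we arrange that its partial derivatives up to order four are at most $\mu^C$. Define
\[
\Psi(H,W)=\omega(H)\sum_E\chi_E(H)\,\varphi\big(Y_E(H,W)\big).
\]
For the first claim of the proposition, take $\omega=1$ and let $\mathcal B$ be the sure event. For \eqref{relative}, which falls under case $(0)$ once $c<\nu$, take
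\[
\omega=1-\vartheta\big(\Tr f_{x-h}(H)\big),\qquad\mathcal B=\{\lambda_1\ge x-N^{-2/3}\}.
\]
Then w.o.p.\ $\omega=1$ when $\lambda_1\ge x$. Outside $\mathcal B$ the trace in $\omega$ is $\negl$, and by Lemma~\ref{finelemma} it changes by $o(1)$ along a segment. So w.o.p., outside $\mathcal B$, the function $\omega$ vanishes near all segments of $H$.

In both situations, include the columns of $W$ in $\mathcal S$. Lemma~\ref{finelemma} and the chain rule give, w.o.p.\ on all segments,
\begin{equation}\label{DPsi}
|\mathbf D\Psi|\le\mu^C\mathbf 1_{\mathcal B}(H).
\end{equation}
This holds for every deterministic orthonormal $m$-frame $W$ in $\ran Q^\perp$.

\paragraph{Approximate rotation invariance.}
Let $u,v\in\ran Q^\perp$ be orthonormal, and put $J=uv^T-vu^T$ and $W_t=e^{tJ}W$. Since $J$ commutes with $Q$, we have $\Psi(H,e^{sJ}W_t)=\Psi(e^{-sJ}He^{sJ},W_t)$. Differentiating at $s=0$,
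\[
\frac d{dt}\E\Psi(H,W_t)=-\sum_{a,b}\E\,H_{ab}\big(v_bD_{ue_a}-u_bD_{ve_a}\big)\Psi(H,W_t).
\]
Add $u,v$ to $\mathcal S$ and apply \eqref{ibp}. The leading terms add up to
\[
-\frac1N\sum_a\E\big(D_{ve_a}D_{ue_a}-D_{ue_a}D_{ve_a}\big)\Psi=0 .
\]
For the errors we use \eqref{DPsi} and $\sum_b(|u_b|+|v_b|)\le2\sqrt N$. Hence
\[
\Big|\frac d{dt}\E\Psi(H,W_t)\Big|\le N^{-1/2}\mu^C\,\Pp(\mathcal B)+\negl .
\]
The space $\ran Q^\perp$ has dimension $N-k+m>m$. Any two $m$-frames $W,W'$ in it are therefore related by at most $m$ plane rotations, each through an angle of at most $\pi$. For small $\nu$ this gives
\begin{equation}\label{invariance}
|\E\Psi(H,W)-\E\Psi(H,W')|\le\mu^{-1}\Pp(\mathcal B)+\negl .
\end{equation}

\paragraph{Conclusion.}
Average \eqref{invariance} over a uniformly random frame $W'$. Given $H$ with $\dim Z=m$, the matrix $W'^T\Pi W'$ has the law of $BB^T$, where $B$ is an $m\times m$ corner of a Haar orthogonal matrix of size $N-k+m$. Write $B=\Gamma_1(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma$ is Gaussian with top square block $\Gamma_1$. By (K4), $\lambda_{\min}(NBB^T)\le3\mu^{-2}$ has probability $\lesssim\mu^{-1/2}$. Therefore
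\[
\E\Psi(H,W)\lesssim\mu^{-1/2}\Pp(\mathcal B)+\negl .
\]
On the other hand, by \eqref{small}, w.o.p.\ $\Psi(H,W)=1$ on the event
\[
\mathcal A\cap\{\omega=1\}\cap\{\lambda_k-\lambda_{k+1}\ge6h\}.
\]
Since $h\le\mu^{-1}N^{-2/3}k^{-1/3}$, this proves \eqref{relative} for small $c$. Together with (K3) it proves $\Pp(\mathcal A)\le N^{-c}$. \qed

\section{Derivation of Proposition \ref{count}}\label{countproof}

Use case $(0)$ with $k=1$, so that $\rho=(4\mu/N)^{1/3}$, and again put $h=\delta/\mu$. If $c$ is small compared with $\nu$, the fine filters $f_E$ are defined for all $|E-2|\le2N^{c-2/3}$.

Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to the identity on $[\frac34,\infty)$. Put $\Psi_E=\psi(\Tr f_E(H))$. Since $\psi$ fixes the nonnegative integers, w.o.p.
\[
n(E+h)-\negl\le\Psi_E\le n(E-h)+\negl .
\]
By Lemma~\ref{finelemma}, w.o.p.\ $|\mathbf D\Psi_E|\le\rho\mu^C\mathbf 1_{\lambda_1\ge E-h}$ on all segments.

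Let $H_t=\sqrt t\,H+\sqrt{1-t}\,H^G$, where $H^G$ is an independent GOE matrix. These are Wigner matrices, uniformly in $t\in[0,1]$. Let $\bar n_t(x)$ be the mean counting function of $H_t$. We have
\[
\frac d{dt}\E\Psi_E(H_t)=\frac12\sum_{a\le b}\E\Big(\frac{H_{ab}}{\sqrt t}-\frac{H^G_{ab}}{\sqrt{1-t}}\Big)(\partial_{ab}\Psi_E)(H_t).
\]
Apply the expansion \eqref{ibp} to $H_{ab}$ and to $H^G_{ab}$. The leading off-diagonal terms cancel. Since $\rho\mu^C\le N^{-1/4}$ for small $\nu$, what remains is at most $N^{-1/4}\bar n_t(E-h)+\negl$.

Put $\bar n_*=\sup_t\bar n_t$. Integrating in $t$, with $E=x-h$ and with $E=x+h$, gives
\begin{align*}
\bar n_*(x)&\le\bar n_0(x-2h)+N^{-1/4}\bar n_*(x-2h)+\negl,\\
\bar n_1(x)&\ge\bar n_0(x+2h)-N^{-1/4}\bar n_*(x)-\negl .
\end{align*}
A shift of $x$ by $O(h)$ shifts $\sigma$ by $O(1/\mu)$, and so changes $\cN$ by a factor $1+O(N^c/\mu)$. Given an integer $D$, iterate the first inequality $4D+4$ times, using $\bar n_*\le N$ and (K5). For small $c$ this yields
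\[
\bar n_*(x)\le(1+O(N^{-c}))\,\cN(\sigma)+O(N^{-D}).
\]
The second inequality then gives the matching lower bound for $\bar n_1(x)$. \qed

\end{document}
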